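\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pf}{\noindent Proof:\ }
\newcommand{\done}{\hfill$\surd$\par\medskip}

\title{Sharp Bounds on the Solution Mismatch by the Truncation Error\\
for Twin Models of One-dimensional Scalar Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A twin model is a conservation law whose flux is fitted to the space-time solution of a
gray-box simulation. Fitting by the integrated truncation error $\T$ is cheaper than fitting
by the solution mismatch $\M$, and Chen and Wang asked for a necessary and sufficient
condition under which $\T$ bounds $\M$. This article studies the question for the
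undiscretized, source-free scalar conservation law on the line, with Lipschitz initial data
that vary only on a bounded interval. Suppose that the gray-box solution is shock-free, and
that the data are piecewise monotone with turning points of power type. Then $\M\le C\T$
holds uniformly over all twin fluxes if and only if the data satisfy an explicit weighted form
of quasisymmetry. The condition involves neither the gray-box flux nor contractivity.
Piecewise linear data satisfy it, and the standard $C^\infty$ bump does not. Examples also
determine how much can be lost without the condition. For shock-free gray-box solutions with
piecewise monotone $C^s$ data, the best exponent in $\M\le C\T^\theta$ is $(2s+1)/(2s+2)$.
If gray-box shocks are allowed, it is $1/2$, even for $C^\infty$ data. If both models are
shock-free up to time $T$, then $\M\le4T^2\T$.
\end{abstract}

\noindent\textbf{Notations}
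\begin{itemize}\itemsep0pt
\item $F,\,u$: the flux and the solution of the gray-box model,
\item $\tilde F,\,\tilde u$: the flux and the solution of the twin model,
\item $G=\tilde F-F$, $e=\tilde u-u$: their differences,
\item $u_0$: the initial condition, with range $W$ and Lipschitz constant $L$,
\item $\ell$: the length of an interval outside which $u_0'=0$,
\item $X_t,\,\kappa$: the gray-box characteristic map and its bi-Lipschitz constant,
\item $\tau,\,\T,\,\M$: the residual, the integrated truncation error, and the solution mismatch,
\item $C$: a constant that may depend on $u_0$, $F$, and $T$, but never on $\tilde F$.
\end{itemize}

\section{Motivation}
Many simulators output a space-time solution but have no adjoint. Chen and Wang \cite{CW}
proposed to infer the flux of such a simulator from its solution, and to take the adjoint of
the inferred model, which they call the twin model. The fit is judged by the solution mismatch
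$\M$, and each evaluation of $\M$ costs a simulation. They therefore pre-train the twin model,
and select its basis functions, by the integrated truncation error $\T$, which costs none.

This shortcut relies on a small $\T$ forcing a small $\M$. The implication should be uniform
over the twin fluxes, because the flux is the unknown of the training and the adaptive basis
has no finest resolution. Theorem 2 of \cite{CW} gives a bound when each time step of the
twin model is a strict contraction, and a necessary and sufficient condition is left there
as an open problem. Contractivity is a severe restriction. A source-free conservative scheme
on a periodic grid fixes every constant state, so it is never a strict contraction.

This article determines how far the bound can be improved in the model case that
\cite[Theorem 1]{CW} uses to study inferrability: one equation, one space dimension, and no
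discretization. In this case the deciding factor is the shape of the initial condition. The
bound fails when a long, nearly flat part of the profile lies next to a much steeper part,
with unbounded contrast at small scales.

\section{Problem Formulation}
\label{sec:form}
Let $F\in C^2(\RR)$. Let $u_0$ be nonconstant and Lipschitz with constant $L$, with $u_0'=0$
outside an interval of length $\ell$. These assumptions hold throughout. A \emph{twin flux}
is any locally Lipschitz function $\tilde F$. Neither flux is assumed convex. Let $u$ and
$\tilde u$ be the entropy solutions on $[0,T]\times\RR$ of
\begin{equation}
 u_t+F(u)_x=0,\qquad \tilde u_t+\tilde F(\tilde u)_x=0,\qquad
 u(0,\cdot)=\tilde u(0,\cdot)=u_0 .
\end{equation}
The residual of $u$ in the twin model is $\tau=u_t+\tilde F(u)_x=G(u)_x$. Define
\begin{equation}
 \M=\int_0^T\!\!\int_\RR(\tilde u-u)^2\,dx\,dt,\qquad
 \T=\int_0^T\!\!\int_\RR\tau^2\,dx\,dt,
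\end{equation}
with $\T=\infty$ if $\tau\notin L^2$. The problem is to decide when $\M\le C\T$, or more
generally $\M\le C\T^\theta$, holds for all twin fluxes.

The gray-box model is called \emph{shock-free} if, for some $\kappa\ge1$, the maps
\begin{equation}
 X_t(y)=y+tF'(u_0(y))\quad\text{satisfy}\quad
 \kappa^{-1}\le X_t'\le\kappa\ \text{ a.e., for all }t\in[0,T].
 \label{eq:free}
\end{equation}
Then $u$ is Lipschitz and $u(t,X_t(y))=u_0(y)$. Every gray-box model is shock-free for small
$T$. The twin model is called shock-free if $\tilde F\in C^2$ and the same condition holds
for $\tilde F$, with any constant.

The data are \emph{piecewise monotone} if $\RR$ is divided into finitely many closed intervals,
the \emph{branches}, on which $u_0$ is nonconstant and alternately nondecreasing and
nonincreasing. A common endpoint $y_*$ of two branches is a \emph{turning point}. It is of
\emph{power type} if, for some $\alpha\ge0$, the ratio $|u_0'(y)|/|y-y_*|^\alpha$ stays between
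two positive constants for a.e.\ $y$ near $y_*$. Nondegenerate extrema are of power type.
Monotone data have no turning points.

\section{Literature Review}
\subsection{Contractive Twin Models}
Minimizing a residual in place of an output error is known in parameter estimation as the
equation error method; see for example \cite{AG}. The closest earlier result is
\cite[Theorem 2]{CW}. It assumes that the time step $\mathcal G$ of the twin model satisfies
$\|\mathcal Ga-\mathcal Gb\|^2\le\beta\|a-b\|^2$ with $\beta<1$. It states
$\M\le(1-\beta)^{-1}\T$, where $\T$ sums the squared one-step defects.

That constant needs a correction. The errors and the defects satisfy
$\|e_{i+1}\|\le\sqrt\beta\,\|e_i\|+\|\tau_i\|$, so Young's convolution inequality gives
$\M\le(1-\sqrt\beta)^{-2}\T$. No smaller constant is possible. Take one cell,
$\mathcal Ga=\sqrt\beta\,a$, and the gray-box solution $u_i\equiv1$. Each defect is
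$1-\sqrt\beta$ and $|e_i|\to1$, so $\M/\T\to(1-\sqrt\beta)^{-2}$ as the number of steps grows.

\subsection{Stability with Respect to the Flux}
The classical theory is in $L^1$. It bounds $\|e\|_1$ by the $L^1$ norm of the residual, or by
the Lipschitz constant of $G$ \cite{Kr,Lu,BP,BC}. Recent guarantees for learned numerical
fluxes also use $L^1$ contraction \cite{EBP}. The reconstruction of a flux from observed
solutions is studied in \cite{HPR}. Other stability results compare monotone solutions in
Wasserstein distances \cite{BBL}, or compare a solution with a shifted shock in $L^2$ \cite{Le}.

The standard way to bound an $L^2$ error by an $L^2$ residual is the relative entropy method of
Dafermos and DiPerna \cite{Da,Di}; see \cite[Lemma 5.1]{GMP}. For Lipschitz $u$ it bounds
$\M/\T$ by a factor that is exponential in $T\|\tilde F''\|_\infty\|u_x\|_\infty$. This is not
uniform over the twin fluxes. In particular, the basis functions $\phi(2^ju-\eta)$ of \cite{CW}
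have second derivatives of order $4^j$. I know of no earlier characterization of the solutions
for which a uniform bound holds.

\subsection{Tools}
The proofs use Hopf's formula \cite{Ho,BE}, the one-sided maximal theorem of Hardy and
Littlewood \cite{HL}, and Riesz's rising sun lemma \cite{Ri}. They also use the usual truncation
argument that turns a weak-type estimate into an $L^2$ estimate. Quasisymmetry was introduced by
Beurling and Ahlfors \cite{BA} to describe the boundary values of quasiconformal maps.

Section \ref{sec:main} states the results. Section \ref{sec:ex} evaluates the condition on
several classes of data. The theorems are proved in the Appendix.

\section{Bound the Solution Mismatch by the Truncation Error}
\label{sec:main}
\subsection{Shock-free Twin Models}
As long as neither model has a shock, the exponential factor can be replaced by a universal
constant.

\begin{theorem}\label{th:1}
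If both models are shock-free, then $\|e(t)\|_p\le p\,t\,\|\tau(t)\|_p$ for $1<p<\infty$ and
$t\in[0,T]$. In particular,
\begin{equation}
 \M\le4\int_0^T\!\!\int_\RR t^2\tau^2\,dx\,dt\le4T^2\,\T .
 \label{eq:four}
\end{equation}
The constant $4$ in the first inequality cannot be lowered.
\end{theorem}

The proof is in Appendix \ref{app:1}. The theorem does not settle the problem, because
pre-training never runs the twin model and does not prevent it from forming shocks.

\subsection{A Necessary and Sufficient Condition}
For a.e.\ value $w\in W$, the set $u_0^{-1}(w)$ is finite and $u_0'\ne0$ on it. Define
\begin{equation}
 m(w)=\sum_{y:\,u_0(y)=w}|u_0'(y)|,\qquad R(I)=\int_I\frac{dw}{m(w)}\quad(I\subset W).
\end{equation}
The measure $R$ describes how weakly the residual sees a range of values. Before shocks form,
changing $G$ by $\delta$ across an interval $I$ costs a truncation error of order at least
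$\delta^2/R(I)$, and this order is attained.

A \emph{pair} $(K,z)$ consists of a compact interval $K$ inside a branch, on which $u_0$ is
nonconstant, and an endpoint $z$ of $K$. Let
\begin{equation}
 h_K=\max_Ku_0-\min_Ku_0,\qquad R_K=R(u_0(K)),\qquad
 \mu_{K,z}=\int_K|u_0(y)-u_0(z)|\,dy .
\end{equation}
The area formula and the Lipschitz bound give
\begin{equation}
 R_K\le\min\{|K|,\ell\},\qquad \mu_{K,z}\ge h_K^2/(2L).
 \label{eq:basic}
\end{equation}
Piecewise monotone data are called \emph{balanced} if there is an $A\ge1$ such that
\begin{equation}
 h_KR_K\le A\,\mu_{K,z}\qquad\text{for every pair }(K,z).
 \label{eq:bal}
\end{equation}

\begin{theorem}\label{th:2}
Let $u_0$ be piecewise monotone, and let the gray-box model be shock-free.
\begin{itemize}
\item[(a)] If $u_0$ is balanced, then $\M\le C\T$ for every twin flux, whether or not the twin
model forms shocks.
\item[(b)] If $u_0$ is not balanced, and its turning points are of power type, then there is a
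sequence of twin fluxes with $\T\to0$ and $\M/\T\to\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:2}. Two features of \eqref{eq:bal} are worth noting. Firstly,
it does not contain $F$, so it can be checked without knowing the gray-box flux. Secondly, it
couples the branches through $m$. A flat part of one branch is harmless if another branch
passes through the same values with a slope bounded away from zero.

The mechanism behind (b) is as follows. The flux is changed across a thin layer of values
occupied by a long, nearly flat part of the profile. The residual is spread along that part,
so its $L^2$ norm is small. The twin model collects the displaced mass behind a shock and
deposits it on the neighboring steep part, where the same mass has a much larger $L^2$ norm.

\subsection{The Best Exponents}
Without \eqref{eq:bal}, a H\"older bound remains. For an integer $s\ge1$, let
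$\theta_s=\frac{2s+1}{2s+2}$.

\begin{theorem}\label{th:3}
\begin{itemize}
\item[(a)] If the gray-box model is shock-free, then $\M\le C\T^{3/4}$ for every twin flux.
If in addition $u_0$ is piecewise monotone and $C^s$, then $\M\le C\T^{\theta_s}$.
\item[(b)] For each $s\ge1$ there is a compactly supported $u_0\in C^s$, with two branches, that
has the following property. For every $F$ and $T$ such that the gray-box model is shock-free,
there are twin fluxes with $\T\to0$ and $\M/\T^\theta\to\infty$ for all $\theta>\theta_s$.
\end{itemize}
\end{theorem}

Once the gray-box solution may contain a shock, smoothness of the data no longer improves the
exponent.

\begin{theorem}\label{th:4}
Without the shock-free assumption, $\M\le C\T^{1/2}$ for every twin flux. For $F(u)=-u^2/2$ and
$T=2$, there are a monotone $u_0\in C^\infty$ and twin fluxes with $\T\to0$ and
$\M/\T^\theta\to\infty$ for all $\theta>1/2$.
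\end{theorem}

The proofs are in Appendices \ref{app:3} and \ref{app:4}. The upper bound in Theorem \ref{th:4}
is a standard interpolation, and the contribution there is the example.

By the relative entropy estimate, the twin fluxes in Theorems \ref{th:2}(b) and \ref{th:3}(b)
cannot have uniformly bounded second derivatives. They can, however, be taken from the
parameterization of \cite{CW}, namely finite linear combinations of $\phi(2^ju-\eta)$ with
$j,\eta\in\mathbb Z$ and $\phi(u)=1/(1+e^{-u})$. This is shown in Appendix \ref{app:sig}.

\section{Examples}
\label{sec:ex}
In this section the gray-box model is shock-free, and ``the bound'' means $\M\le C\T$ for all
twin fluxes.

\subsection{Monotone Fronts}
\label{sec:qs}
Let $u_0'>0$ a.e.\ on a compact interval $I$, and $u_0'=0$ outside $I$. Then \emph{the bound
holds if and only if $u_0$ is quasisymmetric on $I$}. This means that, for some $k\ge1$,
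\begin{equation}
 \frac1k\le\frac{u_0(y+r)-u_0(y)}{u_0(y)-u_0(y-r)}\le k
 \qquad\text{whenever } r>0 \text{ and } y\pm r\in I .
 \label{eq:qs}
\end{equation}

To see this, note that replacing $K$ by $K\cap I$ keeps $h_K$ and $R_K$ and does not increase
$\mu_{K,z}$. So only $K\subset I$ matter, and for these $R_K=|K|$. If \eqref{eq:qs} holds, then
$|u_0-u_0(z)|\ge h_K/(1+k)$ on the half of $K$ away from $z$, which gives \eqref{eq:bal}.

Conversely, assume \eqref{eq:bal}. Remove from $K$ the fraction $1/(2A)$ farthest from $z$, and
call the rest $K'$. Then
\[
 |K|h_K/A\le\mu_{K,z}\le|K|h_K/(2A)+|K|h_{K'},
\]
so $h_{K'}\ge h_K/(2A)$. Repeat this $j$ times, where $(1-\frac1{2A})^j\le\frac12$. The increase
of $u_0$ over each half of $K$ is then at least $(2A)^{-j}h_K$, which gives \eqref{eq:qs}.

\subsection{Piecewise Linear and Analytic Data}
\label{sec:power}
\emph{The bound holds for piecewise linear data} with finitely many pieces. Here $m$ is bounded
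below, so $R_K\le Ch_K$, and \eqref{eq:basic} gives \eqref{eq:bal}.

Next, \eqref{eq:bal} holds with a uniform constant for all $K$ in a region where $|u_0'|$ is
comparable to a power $|y-y_*|^\alpha$. Indeed, let $r=\max_K|y-y_*|$, so that
$h_K\le C|K|r^\alpha$. At least half of the middle third of $K$ is at distance at least $r/24$
from $y_*$. Hence $u_0$ varies by at least $h_K/C$ over the middle third. Integrating over the
third farthest from $z$ gives $\mu_{K,z}\ge|K|h_K/C$.

It follows that \emph{the bound holds if $u_0$ is real analytic on a compact interval and
constant on each side of it}. Otherwise there would be pairs in that interval with
$h_KR_K/\mu_{K,z}\to\infty$. By \eqref{eq:basic} they have $h_K\to0$, so a subsequence shrinks
to a point. Near that point $|u_0'|$ is comparable to a power, which is a contradiction.

\subsection{The Smooth Bump}
\emph{The bound fails for $u_0(y)=\exp(-1/(1-y^2))$ on $(-1,1)$, extended by zero.} The only
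turning point is nondegenerate. By symmetry, $R_K=|K|/2$ for $K\subset[-1,0]$. If $u_0$ were
balanced, the argument of Section \ref{sec:qs} would give $u_0(-1+r/2)\ge u_0(-1+r)/C$ for
$0<r\le1$. This is impossible, because $u_0$ vanishes to infinite order at $-1$.

\section{Conclusions}
This article gives a necessary and sufficient condition for bounding the solution mismatch
linearly by the integrated truncation error, uniformly over the twin fluxes. It applies to
shock-free gray-box solutions of one-dimensional scalar laws whose data are piecewise monotone
with turning points of power type. Without the condition, the best exponent for piecewise
monotone $C^s$ data is $(2s+1)/(2s+2)$. When gray-box shocks are allowed, it is $1/2$.

Several questions remain open. No upper bound is proved here for discretized simulators,
source terms, systems, or higher dimensions. The necessity of \eqref{eq:bal} is not claimed for
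turning points that are not of power type. It would also be interesting to characterize the
linear bound after the gray-box solution has formed shocks.

\section{Appendix}
\subsection{Preliminaries}
Two groups of published facts are used. They concern a locally Lipschitz flux $f$ and data of
bounded variation.

\emph{Kruzhkov's theory} \cite{Kr,BP}. The entropy solution $v$ is unique, is continuous in time
with values in $L^1_{\rm loc}$, and has a finite speed of propagation. It obeys the maximum
principle, and its total variation does not increase. The entropy condition is local. Two entropy
solutions satisfy
\begin{equation}
 \partial_t(v_1-v_2)_++\partial_x\big(\mathbf 1_{v_1>v_2}(f(v_1)-f(v_2))\big)\le0 ,
 \label{eq:kato}
\end{equation}
so ordered data give ordered solutions. A Lipschitz function $u$ with the same data as $v$ and
with residual $\tau$ satisfies $\|v(t)-u(t)\|_1\le\int_0^t\|\tau\|_1$.

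\emph{Hopf's formula} \cite{KR,Ho,BE}. The entropy solution is $U_x$, where $U$ is the viscosity
solution of $U_t+f(U_x)=0$. Let $v_0$ be continuous and nondecreasing, and let
$Y(w)=\inf\{y:v_0(y)\ge w\}$. Then, for each $t$ and a.e.\ $x$, the value $v(t,x)$ is the unique
maximizer over the range of $v_0$ of
\begin{equation}
 c\mapsto\int^c\big(x-Y(w)-tf'(w)\big)\,dw .
 \label{eq:hopf}
\end{equation}

The problem is invariant under the reflections $x\to-x$ and $u\to-u$, with the fluxes
transformed accordingly. Put $g=m|G'|$. By the area formula and $R(W)\le\ell$,
\begin{equation}
 E:=\int_\RR|(G\circ u_0)'|^2dy=\int_Wg^2\,dR,\qquad
 V:=\int_W|G'|\,dw=\int_Wg\,dR\le(\ell E)^{1/2}.
 \label{eq:EV}
\end{equation}
If the gray-box model is shock-free, then $\tau(t,X_t(y))X_t'(y)=(G\circ u_0)'(y)$. Hence
\begin{equation}
 \kappa^{-1}TE\le\T\le\kappa TE,\qquad \|e(t)\|_1\le T(\ell E)^{1/2}.
 \label{eq:TE}
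\end{equation}

For any two locally Lipschitz fluxes, with or without shocks,
\begin{equation}
 \M\le T^2L\ell\,V\le CE^{1/2}.
 \label{eq:half}
\end{equation}
Indeed, add a constant to $\tilde F$ so that $|G|\le V$ on $W$. The comparison principle for
viscosity solutions gives $|\tilde U-U|\le tV$. The function $e(t)$ has compact support and total
variation at most $2L\ell$. So $\int e^2dx=-\int(\tilde U-U)\,de\le2tL\ell V$.

The counterexamples use the following \emph{step of size $\delta$ across} $[b,a]\subset W$. Let
$\rho=\min\{1/m,j\}\mathbf 1_{[b,a]}$, with $j$ so large that $\int\rho\ge R([b,a])/2$. Set
\begin{equation}
 G'=-\delta\rho\Big/\!\int\rho .\qquad\text{Then}\quad
 V=\delta,\quad E\le\frac{2\delta^2}{R([b,a])},
 \label{eq:step}
\end{equation}
because $\rho m\le1$. This $G$ is Lipschitz.

\subsection{Theorem \ref{th:1}}
\label{app:1}
\pf Fix $t$. The map $Z=\tilde X_t\circ X_t^{-1}$ is increasing and bi-Lipschitz. It satisfies
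$Z(x)=x+tG'(u(t,x))$ and $\tilde u(t,Z(x))=u(t,x)$. Let $\varphi\in C_c(\RR)$ have primitive
$\Phi$. Let $P\varphi(x)$ be the mean of $\varphi$ between $x$ and $Z(x)$, and let it be zero
where $Z(x)=x$. Integration by parts and a change of variables give
\[
 \int e\varphi\,dx=-\int\big(\Phi(Z(x))-\Phi(x)\big)u_x\,dx=-t\int\tau\,P\varphi\,dx .
\]
Let $\Omega_\pm=\{x:\pm(Z(x)-x)>0\}$. If $x\in\Omega_+$, then $[x,Z(x)]$ contains no fixed point
of $Z$, because $Z$ is increasing. So $[x,Z(x)]\subset\Omega_+$, and on $\Omega_+$ the function
$|P\varphi|$ is bounded by the right-sided maximal function of $\varphi\mathbf 1_{\Omega_+}$.
The same holds on $\Omega_-$ with the left-sided maximal function of
$\varphi\mathbf 1_{\Omega_-}$.

The one-sided maximal operators have norm at most $q/(q-1)$ on $L^q$ \cite{HL,Ri}. Take
$q=p/(p-1)$. Since $\Omega_+$ and $\Omega_-$ are disjoint, $\|P\varphi\|_q\le p\|\varphi\|_q$.
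Duality proves the estimate, and $p=2$ gives \eqref{eq:four}.

For sharpness, let $\psi(\xi)=c_\delta\big((\xi+\delta)^{-1/2}-(1+\delta)^{-1/2}\big)$ on
$[0,1]$, normalized by $\psi(0)=1$. Let $F'$ on $[0,1]$ be the inverse function of $1-\psi$, so
that $F''>0$ there. Let $\tilde F=0$ and $u_0(y)=\min\{1,\max\{0,y/\eta\}\}$. Both models are
shock-free, and
\[
 t^2\|\tau(t)\|_2^2=t^2\int_0^1\frac{F'(w)^2}{\eta+tF''(w)}\,dw
 \le t\int_0^1\xi^2\psi'(\xi)^2d\xi\le\frac{tc_\delta^2}{4}\log\Big(1+\frac1\delta\Big).
\]
As $\eta\to0$, $e(t,x)$ converges boundedly to $\psi(x/t)$ on $0<x<t$. The limit has squared norm
$t\int_0^1\psi^2=tc_\delta^2(\log(1/\delta)+O(1))$. Integrate in $t$ and let $\delta\to0$. \done

\subsection{Two Lemmas}
For $y\in\RR$ and $w>u_0(y)$, let $Y_+(y,w)$ and $Y_-(y,w)$ be the nearest points to the right
and to the left of $y$ at which $u_0=w$, when they exist. The first lemma says that a large
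error at one point requires a large variation of $G$.

\begin{lemma}\label{lem:1}
Let the gray-box model be shock-free, and let $t\in(0,T]$. For a.e.\ $y$ with
$h:=e(t,X_t(y))>0$, there are a sign and a level $c\ge b+h/3$, where $b=u_0(y)$, such that
$Y_\pm(y,c)$ exists and
\begin{equation}
 D_\pm(y,c):=\int_b^c|Y_\pm(y,w)-y|\,dw\le8\kappa t\int_b^c|G'|\,dw .
 \label{eq:wit}
\end{equation}
Consequently,
\begin{equation}
 \|e(t)\|_\infty\le12(\kappa LTV)^{1/2}.
 \label{eq:sup}
\end{equation}
\end{lemma}

\pf Let $x=X_t(y)$ be a Lebesgue point of $\tilde u(t,\cdot)$. Let $w_+$ and $w_-$ be the maxima
of $u_0$ on $[y,\infty)$ and on $(-\infty,y]$. On $(b,w_\pm]$ define
\[
 d_\pm(w)=|X_t(Y_\pm(y,w))-x|,\qquad H_\pm(c)=\int_b^c\big(2t|G'|-d_\pm\big)\,dw .
\]
The function $d_\pm$ is bounded and nondecreasing, and
$d_\pm\ge|Y_\pm-y|/\kappa\ge(w-b)/(\kappa L)$. Let $S_\pm$ be the open set of $c\in(b,w_\pm)$
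such that $H_\pm(a)>H_\pm(c)$ for some $a\in(c,w_\pm]$.

Firstly, we show that $\tilde u(t,x)\le c$ for every $c>b$ outside $S_+\cup S_-$. Let $v^+$ solve
the twin equation with the nondecreasing data
\[
 v_0^+(y')=c\quad(y'\le y),\qquad v_0^+(y')=\max\Big\{c,\max_{[y,y']}u_0\Big\}\quad(y'\ge y).
\]
Define $v^-$ in the same way to the left of $y$. If $c\ge w_+$, then $v^+\equiv c$. Otherwise,
for $a\in(c,w_+]$, consider
\[
 \int_c^a\big(X_r(y)-Y_+(y,w)-r\tilde F'(w)\big)dw
 =-\int_c^a\big(X_r(Y_+(y,w))-X_r(y)+rG'(w)\big)dw .
\]
Put $\varepsilon=(c-b)/(2\kappa L)$. At $r=0$ the expression is at most $-\varepsilon(a-c)$. At
$r=t$ it is at most $-\frac12\int_c^ad_+\le-\varepsilon(a-c)$, because $H_+(a)\le H_+(c)$. It is
affine in $r$, so the bound holds for all $r\in[0,t]$.

By \eqref{eq:hopf}, $v^+(r,x')=c$ for $x'<X_r(y)+\varepsilon$. Likewise $v^-(r,x')=c$ for
$x'>X_r(y)-\varepsilon$. Thus $v^++v^--c$ agrees locally with $v^+$ or with $v^-$, and is an
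entropy solution up to time $t$. Its data dominate $u_0$, and at time $t$ it equals $c$ near $x$.
So $\tilde u(t,x)\le c$.

Secondly, it follows that $(b,b+h)\subset S_+\cup S_-$. Choose a sign for which
$|S_\pm\cap(b,b+h)|\ge h/2$, and drop it from $S$, $H$, and $d$. Let $c$ maximize
$\int_b^c(\mathbf 1_S-\frac14)$ over $[b,w_\pm]$. The maximum is at least $h/4$, so $c-b\ge h/3$.
Since $S$ is open, $c\notin S$.

Maximality gives $\int_w^c(\mathbf 1_S-\frac14)\ge0$ for all $w\in[b,c]$. Because $d$ is
nonnegative and nondecreasing, integration over its superlevel sets gives
$\int_b^c(\mathbf 1_S-\frac14)\,d(w)\,dw\ge0$. By the rising sun lemma \cite{Ri}, each component
$(a_1,a_2)$ of $S$ satisfies $H(a_1)\le H(a_2)$. The set $S\cap(b,c)$ is a union of such
components. Therefore
\[
 \frac14\int_b^cd(w)\,dw\le\int_{S\cap(b,c)}d(w)\,dw\le2t\int_b^c|G'|\,dw,
\]
which proves \eqref{eq:wit}.

Finally, $D_\pm\ge(c-b)^2/(2L)\ge h^2/(18L)$. This gives \eqref{eq:sup} for the positive part of
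$e$, and reflection gives it for the negative part. \done

The wave speeds of the twin models are not uniformly bounded. The second lemma replaces the
usual domain of dependence.

\begin{lemma}\label{lem:2}
Let $u_0$ and $v_0$ be data as in Section \ref{sec:form}, both shock-free for $F$. Let $v$ and
$\tilde v$ be the gray-box and twin solutions from $v_0$. Let $-\infty\le p<q\le\infty$. Suppose
that $v_0\ge u_0$ between $p$ and $q$, strictly at each finite endpoint. There is a $V_0>0$ such
that, if $\int|G'|\le V_0$ over the ranges of $u_0$ and $v_0$, then $\tilde v\ge\tilde u$ a.e.\ on
$X_t((p,q))$ for all $t\in[0,T]$. The same holds with the order of the data and of the solutions
reversed.
\end{lemma}

\pf Let $p$ be finite. If $v=u$ at a point $(t,X_t(p))$, then the two characteristics through that
point have the same speed. So $v_0(p)=u_0(p)$, which is excluded. By continuity and compactness,
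$v-u$ has a positive lower bound on a neighborhood of the characteristic from $p$. The same holds
for $q$.

For small $V_0$, \eqref{eq:sup} gives $\tilde v>\tilde u$ on these neighborhoods. Hence
\eqref{eq:kato} for $(\tilde u-\tilde v)_+$ remains true when its density and flux are set to zero
outside the strip between the two characteristics. The density vanishes at $t=0$, and the flux is
bounded by a multiple of the density. So the density vanishes for all $t$. The reversed case is
identical. \done

\subsection{Theorem \ref{th:2}}
\label{app:2}
Part (a) is the case $B=0$ of the following proposition.

\begin{proposition}\label{prop:up}
Let $u_0$ be piecewise monotone, and let the gray-box model be shock-free. Suppose that $A\ge1$,
$B\ge0$, $0<\gamma<1$, and that every pair satisfies
\begin{equation}
 h_K\le A\,\mu_{K,z}/R_K+B\mu_{K,z}^\gamma .
 \label{eq:defect}
\end{equation}
Then $\M\le C\big(\T+B\,\T^{(1+\gamma)/2}\big)$ for every twin flux, where $C$ may also depend on
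$A$ and $\gamma$.
\end{proposition}

\pf By \eqref{eq:TE} and \eqref{eq:half}, we may assume that $E$, and hence $V$, is below a fixed
threshold. By reflection it suffices to estimate the positive part $e_+$.

\emph{Localization.} Cut $\RR$ at the turning points that are maxima. Consider one of the finitely
many pieces, with endpoints $p<q$. On it, $u_0$ is nonincreasing to the left of some $y_*$ and
nondecreasing to the right of it, where $y_*$ may be infinite. Let $v_0=u_0$ on the piece, extended
continuously by constants. It satisfies \eqref{eq:free}, and $v=u$ on $X_t((p,q))$.

On each adjacent branch, $v_0\ge u_0$, with strict inequality somewhere. So Lemma \ref{lem:2}
applies on an interval that contains the piece, and gives $e\le\tilde v-v$ on $X_t((p,q))$. Fix $t$,
and let $h(y)=e_+(t,X_t(y))$ for $y\in(p,q)$.

\emph{Truncation of $g$.} Let $\lambda>\lambda_0:=2B(8\kappa TV)^\gamma$. For a.e.\ $y$ with
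$h(y)>3\lambda$, Lemma \ref{lem:1} applied to $v_0$ gives a sign and a level $c>b+\lambda$ with
\begin{equation}
 D_\pm(y,c)\le8\kappa T\int_{[b,c]}g\,dR\le8\kappa TV .
 \label{eq:D}
\end{equation}
Here $D_\pm$ refers to $v_0$, while $g$ and $R$ refer to $u_0$.

Consider the sign $+$. For $w\in(b,c]$, the point $Y_+(y,w)$ is the first point $Y(w)$ of the
nondecreasing branch at which $u_0=w$. The interval $K=[Y(b+),Y(c)]$ lies to the right of $y$ and
has $u_0(K)=[b,c]$. With $z=Y(c)$,
\[
 \mu_{K,z}=\int_b^c\big(Y(w)-Y(b+)\big)dw\le D_+(y,c).
\]
By \eqref{eq:defect} and \eqref{eq:D}, the $R$-mean of $g$ over $[b,c]$ is at least $2\sigma$, where
$\sigma=\lambda/(32A\kappa T)$. So $\{g>\sigma\}$ carries at least half of the integral in
\eqref{eq:D}. That is,
\begin{equation}
 D_+(y,c)\le\nu([b,c]),\qquad d\nu=16\kappa T\,g\,\mathbf 1_{g>\sigma}\,dR .
 \label{eq:nu}
\end{equation}

\emph{Covering.} We bound the measure of the set of these points $y$. If $y<y_*$, then
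$D_+\ge\lambda(y_*-y)$. Such points have measure at most $\nu(W)/\lambda$.

If $y\ge y_*$, let $J_y=(y,Y(c-\lambda/2))$. This interval is nonempty, and \eqref{eq:nu} gives
$|J_y|\le2\nu([b,c])/\lambda$. The open set $\bigcup J_y$ contains all of these points except
possibly the countably many left endpoints of its components.

Cover a compact subset of $\bigcup J_y$ by a minimal finite subfamily $J_1,\dots,J_n$, ordered by
left endpoints, with levels $b_i$ and $c_i$. By minimality, $J_{i+2}$ lies to the right of $J_i$.
So $b_{i+2}\ge c_i-\lambda/2$, and
\[
 b_{i+4}\ge c_{i+2}-\lambda/2>b_{i+2}+\lambda/2\ge c_i .
\]
Thus the intervals $[b_i,c_i]$ with indices in one residue class modulo $4$ are disjoint, and
$\sum|J_i|\le8\nu(W)/\lambda$. The sign $-$ is symmetric. Altogether,
\[
 |\{h>3\lambda\}|\le\frac{18\,\nu(W)}\lambda
 =\frac{288\kappa T}{\lambda}\int_{\{32A\kappa Tg>\lambda\}}g\,dR\qquad(\lambda>\lambda_0).
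\]

\emph{Integration.} Splitting at $\lambda_0$ and using Fubini's theorem,
\[
 \int h^2dy=18\int_0^\infty\lambda\,|\{h>3\lambda\}|\,d\lambda
 \le6\lambda_0\int h\,dy+CA\int_Wg^2dR .
\]
By \eqref{eq:EV} and \eqref{eq:TE}, the right side is at most $C(BE^{(1+\gamma)/2}+E)$. Change
variables to $x$, sum over the pieces, integrate in $t$, and use \eqref{eq:TE} once more. \done

Part (b) follows from the next proposition, which gives
$\M/\T\ge T^2h_KR_K/(1024\kappa^2\mu_{K,z})$.

\begin{proposition}\label{prop:low}
Let $u_0$ be piecewise monotone with turning points of power type, and let the gray-box model be
shock-free. Suppose that a sequence of pairs has $h_KR_K/\mu_{K,z}\to\infty$. Then, along a
subsequence, there are twin fluxes with
\[
 \M\ge\frac{\kappa T}8\,h_K\mu_{K,z},\qquad
 \T\le\frac{128\kappa^3}{T}\,\frac{\mu_{K,z}^2}{R_K}\longrightarrow0 .
\]
\end{proposition}

\pf After passing to a subsequence and reflecting, all the intervals $K$ lie in one nondecreasing
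branch with endpoints $p<q$, and $z=\max K$. Write $u_0(K)=[b,a]$, $h=a-b$, and $\mu=\mu_{K,z}$. By
\eqref{eq:basic}, $\mu/h\to0$ and $h\to0$. We may assume that $a$ and $b$ converge to a value $w_*$.

Let $G$ be the step \eqref{eq:step} of size $\delta=8\kappa\mu/T$ across $[b,a]$. The bound on $\T$
follows from \eqref{eq:TE}, and it tends to zero because $\mu^2/R_K=o(h\mu)$. The part of $K$ where
$u_0\le b+h/2$ has length at most $2\mu/h$. So $R([b,b+h/2])\le2\mu/h$, and eventually
\begin{equation}
 \int_b^{b+h/2}|G'|\,dw\le\frac{4\delta\mu}{hR_K}\le\frac\delta2 .
 \label{eq:lowhalf}
\end{equation}

\emph{Localization.} If $p$ is finite, then $w_*>u_0(p)$. Otherwise the intervals $K$ would shrink to
the turning point $p$, near which \eqref{eq:bal} holds by the second paragraph of Section
\ref{sec:power}. Likewise $w_*<u_0(q)$ if $q$ is finite. Define nondecreasing data $v_0$ as follows.
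\begin{itemize}
\item If $q$ is finite, choose $q_1$ in the branch with $w_*<u_0(q_1)<u_0(q)$, and let $v_0=u_0(q_1)$
beyond $q_1$. Otherwise let $q_1=\infty$.
\item If $p$ is finite, choose $p_1>p$ in the branch with $u_0(p_1)<w_*$. Let
$v_0(y)=u_0(y)-\varepsilon(p_1-y)$ on $[p,p_1]$, and $v_0=v_0(p)$ to the left of $p$. Otherwise let
$p_1=-\infty$.
\item Let $v_0=u_0$ between $p_1$ and $q_1$.
\end{itemize}
For a small fixed $\varepsilon>0$ these data are shock-free, since $F''$ is continuous. On
$X_t((p_1,q_1))$ we have $v=u$. Since $\delta\to0$, Lemma \ref{lem:2} eventually gives
$e\ge\tilde v-v$ there.

\emph{The twin solution.} Let $t\in[T/2,T]$, $x_1=X_t(\min K)$, and
\[
 Q(x)=\int_x^\infty\big(a-v(t,x')\big)_+dx' .
\]
Then $Q(x_1)\le\kappa\mu$, and $a-v\ge h$ to the left of $x_1$. So there is an $x_0<x_1$ with
$Q(x_0)=2\kappa\mu$, and $x_1-x_0\le2\kappa\mu/h\to0$. The intervals $K$ stay a fixed distance from
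$p_1$ and $q_1$. Hence eventually $(x_0,x_1)\subset X_t((p_1,q_1))$ for all these $t$.

For $x\in(x_0,x_1)$, apply \eqref{eq:hopf} to $\tilde v$, with lower limit of integration
$v(t,x)\le b$. The function to be maximized is
\[
 \Psi(c)=\int_{v(t,x)}^c\big(x-Y(w)-tF'(w)\big)dw+t\int_{v(t,x)}^c|G'|\,dw .
\]
Here $Y+tF'$ is the generalized inverse of $v(t,\cdot)$. So the first integral is nonpositive for
every $c$, and equals $-Q(x)$ at $c=a$. By \eqref{eq:lowhalf}, $\Psi(c)\le t\delta/2$ for
$c\le b+h/2$. On the other hand,
\[
 \Psi(a)=t\delta-Q(x)>t\delta-2\kappa\mu\ge t\delta/2 .
\]
Thus $\tilde v>b+h/2$ a.e.\ on $(x_0,x_1)$. Since $v\le b$ there, $e\ge h/2$ and $e\ge(a-v)/2$.
Therefore
\[
 \|e(t)\|_2^2\ge\frac h4\big(Q(x_0)-Q(x_1)\big)\ge\frac{\kappa h\mu}4 .
\]
Integration over $[T/2,T]$ gives the bound on $\M$. \done

\subsection{Theorem \ref{th:3}}
\label{app:3}
\pf (a) By \eqref{eq:sup}, \eqref{eq:EV}, and \eqref{eq:TE},
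$\|e(t)\|_2^2\le\|e(t)\|_\infty\|e(t)\|_1\le CE^{3/4}\le C\T^{3/4}$.

Now let $u_0$ be piecewise monotone and $C^s$. Let $(K,z)$ be a pair, and write $\mu=\mu_{K,z}$.
Consider the subinterval of length $r\le|K|$ at the endpoint opposite to $z$. On it, $u_0-u_0(z)$ has
maximum modulus $h_K$, and differs by at most $Cr^s$ from a polynomial of degree less than $s$. The
maximum modulus of such a polynomial is at most a constant times its mean modulus. So
$h_K\le C(\mu/r+r^s)$.

Take $r=\min\{|K|,\mu^{1/(s+1)}\}$ and use $R_K\le|K|$. This gives \eqref{eq:defect} with
$\gamma=s/(s+1)$, for which $(1+\gamma)/2=\theta_s$. Proposition \ref{prop:up} proves the claim for
$\T\le1$, and \eqref{eq:half} proves it for $\T\ge1$.

(b) Let $\psi\in C^\infty(\RR)$ be positive on $(0,1)$ and zero elsewhere, with $\int\psi=1$. For
$n\ge2$ put
\[
 p_n=2^{1-n},\quad \ell_n=2^{-n},\quad r_n=2^{-n^2},\quad k_n=r_n^s/n,\quad
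 K_n=[p_n,\,p_n+r_n+\ell_n].
\]
The intervals $K_n$ are disjoint and lie in $(0,1)$. Let $u_0=0$ for $y\le0$, and on $[0,1]$ let
\[
 u_0'(y)=\sum_{n\ge2}\left[\frac{k_n}{r_n}\,\psi\Big(\frac{y-p_n}{r_n}\Big)
 +\frac{k_nr_n}{\ell_n}\,\psi\Big(\frac{y-p_n-r_n}{\ell_n}\Big)\right].
\]
Each term is a steep rise followed by a long, gentle one. The terms have disjoint supports and tend
to zero in $C^{s-1}$, so $u_0\in C^s$. Continue $u_0$ smoothly and monotonically to $[1,2]$, so that it
equals a constant minus $(y-2)^2$ near $y=2$. Then reflect it about $y=2$. The result has compact
support, two branches, and a turning point of power type.

Let $z=\max K_n$. Then
\[
 h_{K_n}\ge k_n,\qquad R_{K_n}=\frac{|K_n|}2\ge\frac{\ell_n}2,\qquad
 k_nr_n\int_0^1\xi\psi(\xi)\,d\xi\le\mu_{K_n,z}\le2k_nr_n .
\]
Since $\ell_n/r_n\to\infty$, Proposition \ref{prop:low} applies. Along a subsequence it gives
$\M\ge r_n^{2s+1}/(Cn^2)$ and $\T\le C2^nr_n^{2s+2}$. As $r_n=2^{-n^2}$, the ratio $\M/\T^\theta$
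diverges for every $\theta>\theta_s$. \done

\subsection{Theorem \ref{th:4}}
\label{app:4}
\pf The gray-box model is shock-free on a short initial interval of time. Applying \eqref{eq:TE} there
gives $E\le C\T$, and \eqref{eq:half} gives the upper bound.

For the example, choose a nondecreasing $u_0\in C^\infty$ with the following properties.
\begin{itemize}
\item It equals $-1$ on $(-\infty,-1]$ and $1$ on $[1,4]$, and is constant on $[5,\infty)$.
\item It is odd on $[-1,1]$, and $u_0(y)\ge y$ on $[0,1]$.
\item It has $u_0'\le1/4$ on $[4,5]$, and $u_0(4+r)=1+\exp(-1/r)$ for small $r>0$.
\end{itemize}
Let $u^{(1)}$ and $u^{(2)}$ be the gray-box solutions from $\min\{u_0,1\}$ and $\max\{u_0,1\}$. By
\eqref{eq:hopf}, $u^{(1)}=1$ for $x>1$. The solution $u^{(2)}$ is shock-free with $\kappa=2$, and equals
$1$ for $x<2$. So $u=u^{(1)}+u^{(2)}-1$.

For small $\eta>0$, let $G$ be the step of size $10\eta$ across $[1,1+\eta]$. Then $G(u)=G(u^{(2)})$,
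and $R([1,1+\eta])=1/\log(1/\eta)$. By \eqref{eq:TE} for $u^{(2)}$ and by \eqref{eq:step},
\[
 \T\le800\,\eta^2\log(1/\eta).
\]

Let $t\in[1,2]$ and $-\eta<x<0$. Up to a null set, $tw-Y(w)$ is odd on $(-1,1)$ and nonnegative for
$w>0$. So
\[
 \Psi(c)=\int_{-1}^c\big(x-Y(w)+tw-tG'(w)\big)dw
\]
satisfies $\Psi(c)\le x(c+1)\le0$ on $[-1,1]$, and $\Psi(1)=2x$. On that interval $\Psi$ is also the
function \eqref{eq:hopf} for $u^{(1)}$, so $u(t,x)=-1$. Since $Y\le5$,
\[
 \Psi(1+\eta)\ge-2\eta-\eta(\eta+5)+10\eta>0 .
\]
So $\tilde u(t,x)>1$ for a.e.\ such $x$, and $\M\ge4\eta$. Let $\eta\to0$. \done

\subsection{Sigmoid Twin Fluxes}
\label{app:sig}
The span of the functions $\phi'(2^jw-\eta)$, $j,\eta\in\mathbb Z$, is dense in $C(W)$. Indeed, let a
finite signed measure $\nu$ on $W$ annihilate all of them. The analytic function
$r\mapsto\int\phi'(rw-\eta)\,d\nu(w)$ vanishes at $r=2^j\to0$, so it vanishes identically. Hence
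$\phi^{(n+1)}(-\eta)\int w^nd\nu=0$ for all $n\ge0$. Since $\phi^{(n+1)}(-\eta)\sim\exp(-\eta)$ as
$\eta\to\infty$, all the moments of $\nu$ vanish, and $\nu=0$.

So the derivative of any twin flux is a limit, bounded and almost everywhere on $W$, of derivatives of
finite sigmoid sums. Along such a sequence $\M$ converges, by the first inequality of \eqref{eq:half}
applied to the two twin fluxes. For a shock-free gray-box model, $\T$ converges by dominated
convergence. Each flux in Theorems \ref{th:2}(b) and \ref{th:3}(b) can therefore be replaced by a finite
sigmoid sum, changing $\M$ and $\T$ by at most a factor of two. \done

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{AG} M. F. Al-Jamal and M. S. Gockenbach, Stability and error estimates for an equation error
method for elliptic equations, \emph{Inverse Problems} 28 (2012).
\bibitem{BE} M. Bardi and L. C. Evans, On Hopf's formulas for solutions of Hamilton--Jacobi equations,
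\emph{Nonlinear Anal.} 8 (1984).
\bibitem{BA} A. Beurling and L. Ahlfors, The boundary correspondence under quasiconformal mappings,
\emph{Acta Math.} 96 (1956).
\bibitem{BC} S. Bianchini and R. M. Colombo, On the stability of the standard Riemann semigroup,
\emph{Proc. Amer. Math. Soc.} 130 (2002).
\bibitem{BBL} F. Bolley, Y. Brenier and G. Loeper, Contractive metrics for scalar conservation laws,
\emph{J. Hyperbolic Differ. Equ.} 2 (2005).
\bibitem{BP} F. Bouchut and B. Perthame, Kru\v zkov's estimates for scalar conservation laws revisited,
\emph{Trans. Amer. Math. Soc.} 350 (1998).
\bibitem{CW} H. Chen and Q. Wang, Adjoint-based gradient estimation using the space-time solutions of
unknown conservation law simulations, arXiv:1605.03135 (2016).
\bibitem{Da} C. M. Dafermos, The second law of thermodynamics and stability,
\emph{Arch. Rational Mech. Anal.} 70 (1979).
\bibitem{Di} R. J. DiPerna, Uniqueness of solutions to hyperbolic conservation laws,
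\emph{Indiana Univ. Math. J.} 28 (1979).
\bibitem{EBP} A. El Kabid, A. Bayen and B. Piccoli, Kru\v zkov-entropy training of unsupervised neural
finite-volume solvers for scalar conservation laws, arXiv:2612.13344 (2026).
\bibitem{GMP} J. Giesselmann, C. Makridakis and T. Pryer, A posteriori analysis of discontinuous Galerkin
schemes for systems of hyperbolic conservation laws, arXiv:1405.7616 (2014).
\bibitem{HL} G. H. Hardy and J. E. Littlewood, A maximal theorem with function-theoretic applications,
\emph{Acta Math.} 54 (1930).
\bibitem{HPR} H. Holden, F. S. Priuli and N. H. Risebro, On an inverse problem for scalar conservation
laws, \emph{Inverse Problems} 30 (2014).
\bibitem{Ho} E. Hopf, Generalized solutions of non-linear equations of first order,
\emph{J. Math. Mech.} 14 (1965).
\bibitem{KR} K. H. Karlsen and N. H. Risebro, A note on front tracking and the equivalence between
viscosity solutions of Hamilton--Jacobi equations and entropy solutions of scalar conservation laws,
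\emph{Nonlinear Anal.} 50 (2002).
\bibitem{Kr} S. N. Kruzhkov, First order quasilinear equations in several independent variables,
\emph{Math. USSR Sb.} 10 (1970).
\bibitem{Le} N. Leger, $L^2$ stability estimates for shock solutions of scalar conservation laws using the
relative entropy method, \emph{Arch. Ration. Mech. Anal.} 199 (2011).
\bibitem{Lu} B. J. Lucier, A moving mesh numerical method for hyperbolic conservation laws,
\emph{Math. Comp.} 46 (1986).
\bibitem{Ri} F. Riesz, Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood,
\emph{J. London Math. Soc.} 7 (1932).
\end{thebibliography}

\end{document}
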